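\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{The order of a complementary choice function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite set, every complementary choice function is generated by a totally
monotone set-function, so choice cannot tell the higher orders of
supermodularity apart. We show that on a countable set it tells all of them
apart: for every $k\ge 2$ there is a complementary choice function generated by
a $k$-monotone set-function and by no $(k+1)$-supermodular one. No such example
is continuous in Danilov's sense. We list the orders that occur on sets of each
cardinality, with and without continuity.
\end{abstract}

Complementary choice functions were introduced by Rostek and Yoder \cite{RY} in
the theory of stable contracts. Danilov \cite{D} described them on an arbitrary
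set, and proved that on a finite set each of them comes from maximizing a
supermodular function. His proof needs only sums of the elementary functions
$e_K$. Such sums satisfy all the inequalities of Choquet's hierarchy \cite{Ch},
of which supermodularity is just the first. Do the other supermodular functions
ever generate a new kind of choice? Can an observer of choices find out up to
which order the utility can be supermodular?

The known results point to a negative answer. Chambers and Echenique \cite{CE}
showed that monotone preferences on a finite lattice do not separate
supermodularity from quasi-supermodularity. Chateauneuf, Vergopoulos and Zhang
\cite{CVZ} showed that they do not separate it from supermodularity of infinite
order either. An early result of this kind is due to Kreps \cite{K}. The cones of
functions in the hierarchy are of course different, but in these theorems the
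difference leaves no ordinal trace.

We show that this is an effect of finiteness. On a countable set, every step of
the hierarchy strictly reduces the class of generated choice functions
(Theorem 2). For Danilov's continuous choice functions, on the other hand, all
finite orders $k\ge2$ are equivalent (Theorem 1). Together with a few examples,
this gives the full list of possible orders (Theorem 3). In the last section we
deduce that the collapse found in \cite{CVZ} fails at every step on suitable
infinite complete lattices.

\section{Definitions and examples}

We use the terminology of \cite{D}. A \emph{choice function} (CF) on $X$ assigns
to each menu $A\subseteq X$ a subset $f(A)\subseteq A$. It is
\emph{complementary} if it is monotone and consistent; consistency means that
$f(A)\subseteq B\subseteq A$ implies $f(B)=f(A)$. The sets with $f(A)=A$ are
called \emph{open}. They form a pre-topology (a family closed under all unions),
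and $f(A)$ is the largest open subset of $A$. Every pre-topology arises in this
way. A \emph{base} is a family of open sets whose unions give all open sets.

A set $N$ is a \emph{neighborhood} of $x$ if $x\in f(N)$. The CF is
\emph{continuous} if each neighborhood of each point contains a minimal
neighborhood of that point. Minimal neighborhoods are open.

A set-function $u:2^X\to\mathbb R$ \emph{generates} $f$ if, for every $A$, it
attains its maximum on $2^A$, and $f(A)$ is the least maximizer by inclusion. A
generator is bounded above, by $u(f(X))$. We write $A-x$ and $A+x$ for
$A\setminus\{x\}$ and $A\cup\{x\}$.

For $P\subseteq X$ put $D_Pu(A)=u(A)-u(A\setminus P)$, and let $D_x=D_{\{x\}}$.
These operators commute, and
\begin{equation}\label{diff}
D_{P_1}\cdots D_{P_m}u(A)=\sum_{I\subseteq\{1,\dots,m\}}(-1)^{|I|}\,
u\Big(A\setminus\bigcup_{i\in I}P_i\Big).
\end{equation}

\textbf{Definition.} Let $k\ge2$. A set-function $u$ is \emph{$k$-supermodular}
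if (\ref{diff}) is nonnegative whenever $2\le m\le k$ and the $P_i$ are pairwise
disjoint. It is \emph{$k$-monotone} if (\ref{diff}) is nonnegative for
$0\le m\le k$ and arbitrary $P_i$. The word \emph{totally} means ``for all
$k$''.\medskip

Thus 2-supermodular means supermodular. A $k$-monotone function is nonnegative
and monotone, while a $k$-supermodular one need be neither (compare the weakly
alternating functions of \cite{B}). The familiar inequalities
\begin{equation}\label{ie}
u(A_1\cup\dots\cup A_m)\ge\sum_{I\ne\emptyset}(-1)^{|I|+1}\,
u\Big(\bigcap_{i\in I}A_i\Big),\qquad 2\le m\le k,
\end{equation}
follow from $k$-monotonicity (take $A=\bigcup A_i$ and $P_i=A\setminus A_i$) and
imply $k$-supermodularity (take $A_i=A\setminus P_i$). We shall always construct
generators of the strong kind and exclude generators of the weak kind. So the
classification below is the same under all three conventions.\medskip

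\textbf{Definition.} A complementary CF has \emph{order} $\infty$ if it has a
totally supermodular generator. It has order $\omega$ if it has none, but has a
$k$-supermodular generator for every $k$. Otherwise its order is the largest $k$
for which it has a $k$-supermodular generator, or 1 if there is no such
$k\ge2$.\medskip

\textbf{Lemma 1.} \emph{A monotone set-function $u$ generates a CF $f$ if and
only if $u(f(A))=u(A)$ for all $A$, and $D_xu(A)>0$ for all $x\in f(A)$.}\medskip

Proof. The first condition says that $f(A)$ is a maximizer on $2^A$. The second
says that no subset of $A$ which misses a point of $f(A)$ is a maximizer.
$\Box$\medskip

\textbf{Example 1.} Let $e_K(A)=1$ if $K\subseteq A$, and $e_K(A)=0$ otherwise.
For $e_K$, the difference (\ref{diff}) equals 1 if $K\subseteq A$ and $K$ meets
every $P_i$, and equals 0 otherwise. So $e_K$ is totally monotone. If $f$ has a
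countable base $K_1,K_2,\dots$, then $\sum_n2^{-n}e_{K_n}$ generates $f$ by
Lemma 1. This is the construction of \cite[Theorem 3]{D}, with weights. In
particular, every complementary CF on a finite set has order $\infty$.\medskip

A second source of generators is the standard device of passing to a steep
exponential (cf.\ \cite{CE}).\medskip

\textbf{Lemma 2.} \emph{Let $h:2^X\to\{0,1,2,\dots\}$ be monotone. Suppose that
$h(B\setminus P)=h(B)$ implies $h(A\setminus P)=h(A)$ for all $A\subseteq B$.
Then $2^{kh}-1$ is $k$-monotone.}\medskip

Proof. The function is nonnegative, so it is enough to consider (\ref{diff}) for
$u=2^{kh}$ at a set $B$, with $1\le m\le k$. If $h(B\setminus P_i)=h(B)$ for some
$i$, then $D_{P_i}u$ vanishes on $2^B$ and the difference is zero. Otherwise each
of the $2^m-1$ terms with $I\neq\emptyset$ is at most $2^{-k}u(B)$ in absolute
value. $\Box$\medskip

\textbf{Example 2.} Say that a complementary CF $f$ has \emph{finite height} if
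the lengths of chains of open sets are bounded. Such a CF is continuous. Let
$h(A)$ be the largest length of a chain of open subsets of $A$. Then
$h(B\setminus P)=h(B)$ exactly when $P\cap f(B)=\emptyset$. By Lemmas 1 and 2,
$2^{kh}-1$ is a $k$-monotone generator of $f$. So the order is $\omega$ or
$\infty$.\medskip

To exclude generators we must deal with the non-monotone ones. Write $[A,B]$ for
the family of sets between $A$ and $B$. Call $v$ \emph{$\eta$-monotone} on
$[A,B]$ if $v(E)\le v(E')+\eta$ whenever
$A\subseteq E\subseteq E'\subseteq B$.\medskip

\textbf{Lemma 3.} \emph{Let $v$ be supermodular and bounded above, let $(P_i)$ be
a family of pairwise disjoint subsets of $B$, and let $\eta>0$. Then $v$ is
$\eta$-monotone on $[B\setminus P_i,B]$ for all but finitely many $i$.}\medskip

Proof. Suppose that for $i=1,2,\dots$ there are sets
$B\setminus P_i\subseteq E_i\subseteq E_i'\subseteq B$ with
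$v(E_i)>v(E_i')+\eta$. Put $S_i=\bigcup_{j\ge i}(E_j'\setminus E_j)$. Since
$E_j'\setminus E_j\subseteq P_j$, we have $S_i\cap E_i=S_{i+1}$ and
$S_i\cup E_i=E_i'$. Supermodularity gives
$$
v(S_{i+1})\ge v(S_i)+v(E_i)-v(E_i')>v(S_i)+\eta ,
$$
so $v$ is not bounded above. $\Box$\medskip

\textbf{Example 3} (a continuous CF of order $\omega$). Let
$X=\Omega\times\Omega$ with $\Omega$ uncountable. The open sets are $\emptyset$,
$X$, the complements of points and the complements of rows. This CF has finite
height. Suppose that it has a totally supermodular generator $v$.

Apply Lemma 3 to the rows, with $B=X$ and $\eta=1,1/2,1/3,\dots$. Only countably
many rows are exceptional, so $v$ is monotone on $[X\setminus R,X]$ for some row
$R$. Subtract a constant so that $v(X\setminus R)=0$. Then $v(X-x)>0$ for
$x\in R$. If $F\subseteq R$ and $|F|\ge2$, then $f(X\setminus F)=X\setminus R$,
and hence $v(X\setminus F)=0$. For distinct $x_1,\dots,x_m\in R$ with $m\ge2$ we
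get
$$
0\le D_{x_1}\cdots D_{x_m}v(X)=v(X)-\sum_iv(X-x_i).
$$
But uncountably many positive numbers cannot have bounded finite sums.\medskip

\textbf{Example 4} (order $\omega$ on a countable set). Take a countable set $Y$
and an uncountable family $(L_\alpha)$ of infinite subsets of $Y$ with finite
pairwise intersections, for instance the branches of the binary tree. Say that
$\alpha$ \emph{serves} $B\subseteq Y$ if $B\cup L_\alpha$ is cofinite in $Y$. Put
$h(B)=2$ if $B$ is cofinite, $h(B)=1$ if $B$ is not cofinite but some $\alpha$
serves it, and $h(B)=0$ otherwise. When $h(B)=1$, the serving index is unique.

The function $h$ is monotone and satisfies the condition of Lemma 2. Indeed, let
$h(B\setminus P)=h(B)$ and $A\subseteq B$. If $h(B)=2$, then $A\cap P$ is finite,
and finite changes do not affect $h$. The case $h(A)=0$ is trivial. In the
remaining case $h(A)=h(B)=h(B\setminus P)=1$. The indices serving $A$ and
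$B\setminus P$ both serve $B$. So they coincide, and this index serves
$A\setminus P$.

Let $X=Y\sqcup\mathbb N\sqcup\{z\}$. Put $f(A)=A$ if $A$ meets $\mathbb N$ or
$h(A\cap Y)\ge1$, and $f(A)=A-z$ otherwise. This CF is complementary. Take a
finite measure $\mu$ on $X$ with positive mass at every point, and put
$$
\chi(A)=\mu(A\cap\mathbb N)+2^{kh(A\cap Y)}-1,\qquad
u(A)=\mu(A-z)+e_{\{z\}}(A)\chi(A).
$$
The difference (\ref{diff}) for $e_{\{z\}}\chi$ is zero if $z\notin A$. If
$z\in A$, it is the difference of $\chi$ along those $P_i$ which miss $z$. So $u$
is $k$-monotone, and it generates $f$ by Lemma 1.

Suppose that $v$ is a totally supermodular generator of $f$. For
$B\subseteq X-z$ put $\psi(B)=v(B+z)-v(B)$. This function is monotone and totally
supermodular, and $\psi(B)>0$ exactly when $z\in f(B+z)$. In particular,
$\psi(\emptyset)\le0<\psi(\{n\})$ for $n\in\mathbb N$. Since
$$
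\sum_{n\in\mathbb N}\big(\psi(\{n\})-\psi(\emptyset)\big)
\le\psi(\mathbb N)-\psi(\emptyset),
$$
we must have $\psi(\emptyset)=0$. Hence $\psi(B)=0$ for all $B\subseteq Y$ with
$h(B)=0$. For some $\varepsilon>0$, infinitely many $\alpha$ satisfy
$\psi(Y\setminus L_\alpha)>\varepsilon$. Take $m\ge2$ of these sets $L_\alpha$,
and delete finitely many points from them to get disjoint sets $P_1,\dots,P_m$.
Then $h(Y\setminus(P_i\cup P_j))=0$ for $i\ne j$, and so
$0\le D_{P_1}\cdots D_{P_m}\psi(Y)\le\psi(Y)-m\varepsilon$. This is false for
large $m$.

\section{Continuous CFs}

For continuous CFs, Examples 1 and 2 already explain all that can happen.\medskip

\textbf{Theorem 1.} \emph{For a continuous complementary CF $f$ on $X$, the
following are equivalent:}

1) \emph{$f$ has a supermodular generator;}

2) \emph{$f$ is a union of countably many complementary CFs of finite height;}

3) \emph{$f$ has a $k$-monotone generator for every $k$.}

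\noindent\emph{If $X$ is countable, they are also equivalent to each of these:}

4) \emph{$f$ has at most countably many minimal neighborhoods;}

5) \emph{$f$ has a totally monotone generator.}\medskip

Proof. 1)$\Rightarrow$2). Let $v$ be a supermodular generator, and let
$u(A)=v(f(A))$ be its maximum on $2^A$. Then $u$ is monotone, and it generates
$f$ by Lemma 1. It is supermodular, because
$$
u(A)+u(B)\le v(f(A)\cap f(B))+v(f(A)\cup f(B))\le u(A\cap B)+u(A\cup B).
$$
So every function $D_yu$ is monotone. It follows that
$$
\mathcal P_n=\{S:\ D_yu(S)\ge1/n\textrm{ for all }y\in S\}
$$
is a pre-topology. Its members are open for $f$, since $D_yu(S)=0$ when
$y\notin f(S)$. Along a chain in $\mathcal P_n$, the function $u$ grows by at
least $1/n$ at each step. Thus $\mathcal P_n$ defines a CF $f_n\subseteq f$ of
finite height.

Let $x\in f(A)$, and let $S\subseteq A$ be a minimal neighborhood of $x$. For
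every $y\in S$, minimality gives $f(S-y)\subseteq S-x$. Hence $u(S-y)\le u(S-x)$,
that is, $D_yu(S)\ge D_xu(S)>0$. So $S\in\mathcal P_n$ for some $n$, and
$x\in f_n(A)$. Therefore $f=\bigcup_nf_n$.

2)$\Rightarrow$3). Let $f=\bigcup_nf_n$, and let $u_n$ be the bounded
$k$-monotone generator of $f_n$ from Example 2. Choose $c_n>0$ so that
$u=\sum c_nu_n$ converges. From $f_n(A)\subseteq f(A)\subseteq A$ we get
$u_n(f(A))=u_n(A)$. If $x\in f(A)$, then $D_xu_n(A)>0$ for some $n$. So $u$
generates $f$ by Lemma 1. The implications 3)$\Rightarrow$1) and
5)$\Rightarrow$1) are trivial.

Now let $X$ be countable, and assume 2). Let $U$ be open for $f_n$. By finiteness
of the height, there is a finite $F\subseteq X\setminus U$ for which
$f_n(X\setminus F)$ is minimal. This set contains $U$. It equals $U$, since any
other point of it could be added to $F$. So $f_n$ has at most countably many open
sets. If $S$ is a minimal neighborhood of $x$ for $f$, then $x\in f_n(S)$ for
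some $n$. The set $f_n(S)$ is again a neighborhood of $x$, so $S=f_n(S)$. This
proves 4). Finally, the minimal neighborhoods of a continuous CF form a base, so
4) implies 5) by Example 1. $\Box$\medskip

\textbf{Example 5} (a continuous CF of order 1). Let $X$ be the union of a
countably infinite family of disjoint pairs. Put $f(A)=A$ if $A$ meets every
pair, and $f(A)=\emptyset$ otherwise. The minimal neighborhoods of $x$ are the
transversals through $x$. The CF is continuous, and there are uncountably many
transversals. By Theorem 1 it has no supermodular generator.

\section{Construction of a CF of order $k$}

Fix $k\ge2$ and put $p=1/k$. By Theorem 1, a CF of order $k$ cannot be specified
by its minimal neighborhoods. We shall build its generator from above, by
prescribing the utility $w(F)$ which remains when a finite set $F$ is deleted.

Let $w$ be a real function on the finite subsets of a set $Y$. Call it
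\emph{$k$-admissible} if
$$
\delta(F,J)=\sum_{I\subseteq J}(-1)^{|I|}w(F\cup I)\ge0
$$
for all finite $F$ and $J$ with $|J|\le k$. Note that $\delta(F,J)=0$ if $F$
meets $J$, and that $\delta(F,J)-\delta(F+y,J)=\delta(F,J+y)$ for $y\notin J$. So
for admissible $w$ and $|J|<k$, the number $\delta(F,J)$ is nonincreasing in $F$.
In particular, $w$ is nonnegative and nonincreasing.\medskip

\textbf{Lemma 4.} \emph{Let $w$ be $k$-admissible on an at most countable set
$Y$. Put
$$
u(A)=\inf\{w(F):\ F\textrm{ is finite},\ F\cap A=\emptyset\}.
$$
Then $u(Y\setminus F)=w(F)$ for finite $F$, and $u(\bigcap B_n)=\lim u(B_n)$ for
decreasing sequences $(B_n)$. The function $u$ is $k$-monotone, and it generates
the complementary CF $f(A)=\{y\in A:\ D_yu(A)>0\}$.}\medskip

Proof. The first claim holds because $w$ is nonincreasing. The second holds
because a finite set disjoint from $\bigcap B_n$ is disjoint from some $B_n$.

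Let finite sets $Z_n$ increase to $Y$. Then $u$ is the pointwise limit of the
functions $u_n(A)=w(Z_n\setminus A)$, so it suffices to check that $u_n$ is
$k$-monotone. We may assume that $P_i\subseteq Z_n$ in (\ref{diff}). The
identities
$$
D_{P+y}g(A)=D_Pg(A)+D_yg(A\setminus P),\qquad D_yD_y=D_y
$$
turn the difference into a sum of differences along at most $k$ distinct points.
Each of these has the form $\delta(F,J)$ with $|J|\le k$.

In particular, $D_yu$ is nonnegative and monotone, so $f$ is monotone. Let $F$ be
finite and disjoint from $f(A)$. For $y\in F$, the function $D_yu$ vanishes at
$A$, and therefore on $2^A$. Hence $u(A)=u(A\setminus F)\le w(F)$. Taking the
infimum over $F$, we get $u(f(A))=u(A)$. So $u$ generates $f$ by Lemma 1, and a
CF which has a generator is consistent. $\Box$\medskip

Next we need a way to enlarge the ground set. Let $Q\subseteq P$ be finite
subsets of $Y$. Add to $Y$ a \emph{block} $\Gamma=\{c_1,c_2,\dots\}$ of new
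points. For finite $F\subseteq Y$ and $G\subseteq\Gamma$ put
\begin{equation}\label{block}
w(F\cup G)=\begin{cases}
w(F), & G=\emptyset,\\
p\,w(F\cup Q)+(1-p)\,w(F\cup P), & |G|=1,\\
w(F\cup P), & |G|\ge2.
\end{cases}
\end{equation}
Losing two new points is as bad as losing $P$. Losing one is a lottery between
losing $Q$ and losing $P$. The next lemma is akin to the composition theorem of
Chen, Li, Shan, Sun and Zhang \cite{CL} (see also Ressel \cite{R}), but it is
easy to check directly.\medskip

\textbf{Lemma 5.} \emph{If $w$ is $k$-admissible on $Y$, then its extension
(\ref{block}) is $k$-admissible on $Y\sqcup\Gamma$.}\medskip

Proof. Consider $\delta(F\cup G,J\cup H)$, where $F,J\subseteq Y$, the sets
$G,H\subseteq\Gamma$ are disjoint, and $|J|+|H|\le k$. Put
$$
a=\delta(F\cup P,J),\qquad b=\delta(F\cup Q,J),\qquad c=\delta(F,J).
$$
If $H=\emptyset$, our expression is $c$, $a+p(b-a)$ or $a$, according as $|G|$ is
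0, 1 or larger. All three are nonnegative. If $H\ne\emptyset$, then $|J|<k$, so
$a\le b\le c$. The constant $a$ cancels in the alternating sum over subsets of
$H$, and in the same three cases we obtain
$$
(c-a)-|H|\,p\,(b-a),\qquad p(b-a),\qquad 0.
$$
These are nonnegative, since $|H|p\le1$. $\Box$\medskip

Now start with $X_0=\{o\}$, $w(\emptyset)=1$ and $w(\{o\})=0$. Obtain $X_{n+1}$
from $X_n$ by adding a block for one pair $Q\subseteq P$ of finite subsets of
$X_n$. Each $X_n$ has at most countably many such pairs. So, by a diagonal
enumeration, we can arrange that every pair in the countable set $X=\bigcup X_n$
receives a block. The resulting function $w$ on $X$ is $k$-admissible.

\emph{From now on, $u$ and $f$ are the set-function and the CF which Lemma 4
associates with this $w$.} We have $u(\emptyset)=0$ and $u(X)=1$.

For finite $F$ put $\langle F\rangle=f(X\setminus F)$, and call these open sets
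\emph{principal}. For example, $\emptyset=\langle\{o\}\rangle$ is principal. We
have $u(\langle F\rangle)=w(F)$. A subset of $X\setminus F$ has utility $w(F)$
exactly when it contains $\langle F\rangle$. So, for finite $G$,
\begin{equation}\label{tie}
G\cap\langle F\rangle=\emptyset\iff w(F\cup G)=w(F).
\end{equation}

The purpose of the construction is that every interval between principal sets can
be split in infinitely many ways.\medskip

\textbf{Lemma 6.} \emph{Let $A\subseteq B$ be principal. There are principal sets
$C_1,C_2,\ldots$ in $[A,B]$ such that, for all $i\ne j$,}

a) $u(C_i)=(1-p)u(A)+p\,u(B)$;

b) \emph{$C_i\cap C_j$ lies in a cofinite menu $E$ with $f(E)=A$;}

c) $C_i\cup C_j=B$.\medskip

Proof. Let $A=\langle P\rangle$ and $B=\langle Q\rangle$. The set $A$ misses $Q$,
so $A=\langle P\cup Q\rangle$ by consistency. Thus we may assume $Q\subseteq P$.
Let $\Gamma=X_{n+1}\setminus X_n$ be a block added for this pair, and put
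$C_i=\langle Q+c_i\rangle\subseteq B$.

By (\ref{block}), $w(P+c_i)=w(P)$, so $c_i\notin A$. The open set $A$ therefore
misses $Q+c_i$, and $A\subseteq C_i$. Property a) is (\ref{block}) with $F=Q$.
For b), take $E=X\setminus(Q\cup\{c_i,c_j\})$. It contains $C_i\cap C_j$, and
hence $A\subseteq f(E)$. Since $u(E)=w(P)=u(A)$, we also have $f(E)\subseteq A$.

For c), we show that $y\notin C_i\cup C_j$ implies $y\notin B$. We argue by
induction on the step at which $y$ appeared, using (\ref{tie}) in each case.

If $y\in X_n$, then $y\notin C_i$ means that
$$
p\,w(Q+y)+(1-p)w(P+y)=p\,w(Q)+(1-p)w(P).
$$
As $w$ is nonincreasing, $w(Q+y)=w(Q)$, that is, $y\notin B$.

If $y\in\Gamma$, we may assume $y\ne c_i$. Then $y\notin C_i$ means that
$w(P)=p\,w(Q)+(1-p)w(P)$. So $w(P)=w(Q)$, and again $w(Q+y)=w(Q)$.

Finally, let $y$ belong to a later block, added for a pair $Q'\subseteq P'$. For
finite $F\subseteq X_{n+1}$, formula (\ref{block}) shows that $w(F+y)=w(F)$ if
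and only if $w(F\cup P')=w(F)$. In other words, $y\notin\langle F\rangle$ if and
only if $P'$ misses $\langle F\rangle$. Hence $P'$ misses $C_i\cup C_j$. Its
points appeared before $y$, so $P'$ misses $B$ by induction. Therefore
$y\notin B$. $\Box$

\section{Supermodular functions of the next order}

We now show that a $(k+1)$-supermodular function which agrees with $f$ on
cofinite menus must regard some very valuable open set as worthless.\medskip

\textbf{Proposition 1.} \emph{Let $v$ be a $(k+1)$-supermodular set-function on
$X$ with $v(\emptyset)=0$. Suppose that, for every cofinite menu $E$, the set
$f(E)$ maximizes $v$ on $2^E$. Then for every $\varepsilon>0$ there is an open
set $K$ with $u(K)>1-\varepsilon$ and $v(K)\le0$.}\medskip

The idea is as follows. In Lemma 6, the function $u$ gives the fraction $1/k$ of
its increment to the lower part $[A,C_i]$. For some $i$, the function $v$ can
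give only about $1/(k+1)$. The law of large numbers turns this small discrepancy
into a complete one.\medskip

Proof. By the hypothesis, $v$ is bounded above, and $v(S)\le v(B)$ whenever $B$
is principal and $S\subseteq B$. In particular, $v\ge0$ on principal sets. In the
situation of Lemma 6, property b) gives
\begin{equation}\label{meet}
v(S)\le v(A)\quad\textrm{for }S\subseteq C_i\cap C_j,\ i\ne j.
\end{equation}
Put $q=1/(k+1)$.

\emph{Step 1. Let $A\subseteq B$ be principal, and let $v$ be $\eta$-monotone on
$[A,B]$. Then there is a principal $C\in[A,B]$ with}
$$
u(C)=(1-p)u(A)+p\,u(B),\qquad v(C)\le(1-q)v(A)+q\,v(B)+2^k\eta.
$$

Take $C_1,\dots,C_{k+1}$ from Lemma 6. By c), the sets $B\setminus C_i$ are
pairwise disjoint. Put $C_I=\bigcap_{i\in I}C_i$ and $C_\emptyset=B$. Since $v$
is $(k+1)$-supermodular,
$$
\sum_{I\subseteq\{1,\dots,k+1\}}(-1)^{|I|}\big(v(C_I)-v(A)\big)\ge0.
$$
The terms with even $|I|\ge2$ are nonpositive by (\ref{meet}). The terms with odd
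$|I|\ge3$ are at most $\eta$ each, and there are fewer than $2^k$ of them. Hence
$$
\sum_{i=1}^{k+1}\big(v(C_i)-v(A)\big)\le v(B)-v(A)+2^k\eta .
$$
Take for $C$ the set $C_i$ with the least value of $v$.

\emph{Step 2. Fix $t$ with $q<t<p$, and put
$\pi_N(r)=\sum_{s\ge tN}\binom Nsr^s(1-r)^{N-s}$. Under the assumptions of
Step 1, for every $N\ge1$ there is a principal $B'\in[A,B]$ with}
\begin{align*}
u(B')&=u(A)+\pi_N(p)\big(u(B)-u(A)\big),\\
v(B')&\le v(A)+\pi_N(q)\big(v(B)-v(A)\big)+2^kN\eta .
\end{align*}

We follow de Casteljau's scheme for Bernstein polynomials. For $0\le s\le N$ put
$E^0_s=A$ if $s<tN$, and $E^0_s=B$ otherwise. Suppose that a chain
$E^j_0\subseteq\dots\subseteq E^j_{N-j}$ of principal sets in $[A,B]$ has been
built. For $0\le s<N-j$, let $E^{j+1}_s$ be the set which Step 1 gives for the
interval $[E^j_s,E^j_{s+1}]$. The new sets again form a chain, because
$E^{j+1}_s\subseteq E^j_{s+1}\subseteq E^{j+1}_{s+1}$. By induction on $j$,
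\begin{align*}
u(E^j_s)&=\sum_{l=0}^j\binom jlp^l(1-p)^{j-l}\,u(E^0_{s+l}),\\
v(E^j_s)&\le\sum_{l=0}^j\binom jlq^l(1-q)^{j-l}\,v(E^0_{s+l})+2^kj\eta .
\end{align*}
Take $B'=E^N_0$.

\emph{Step 3. For every principal $B$ and every $\theta>0$ there is a principal
$B'\subseteq B$ with $u(B')\ge u(B)-\theta$ and $v(B')\le\frac34v(B)$.}

If $v(B)=0$, take $B'=B$. Let $v(B)>0$. By the law of large numbers, there is an
$N$ with $\pi_N(p)\ge1-\theta$ and $\pi_N(q)\le1/8$. Define $\eta>0$ by
$2^kN\eta=v(B)/8$. Apply Lemma 6 to the interval $[\emptyset,B]$. For $i\ne j$,
supermodularity and (\ref{meet}) give
$$
v(C_i)+v(C_j)\le v(B)+v(C_i\cap C_j)\le v(B).
$$
So $v(C_i)\le v(B)/2$ for all $i$ except at most one. By Lemma 3, applied to the
disjoint sets $B\setminus C_i$, the function $v$ is $\eta$-monotone on $[C_i,B]$
for all but finitely many $i$. Choose $A=C_i$ with both properties, and take $B'$
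from Step 2. Then $u(B)-u(B')\le1-\pi_N(p)\le\theta$, and
$v(B')\le(\frac12+\frac18+\frac18)v(B)$.

\emph{Step 4.} Start with $B_0=f(X)$, and obtain $B_{n+1}$ from $B_n$ by Step 3
with $\theta=2^{-n-2}\varepsilon$. Put $K=f(\bigcap_nB_n)$. By Lemma 4,
$u(K)=\lim u(B_n)\ge1-\varepsilon/2$. On the other hand,
$v(K)\le v(B_n)\le(3/4)^nv(B_0)$ for every $n$. $\Box$\medskip

\textbf{Theorem 2.} \emph{For every $k\ge2$ there is a complementary CF on a
countable set which is generated by a $k$-monotone set-function, and is not
generated by any $(k+1)$-supermodular set-function.}\medskip

Proof. The CF $f$ is generated by the $k$-monotone function $u$. Suppose that $v$
is a $(k+1)$-supermodular generator. We may assume $v(\emptyset)=0$. Then
$v(K)>0$ for every nonempty open set $K$. This contradicts Proposition 1 with
$\varepsilon=1/2$. $\Box$\medskip

\textbf{Remark.} Our generator is continuous along decreasing sequences. No
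example of this kind has a monotone generator which is continuous along
increasing sequences. For such a generator, $D_xu(A)>0$ implies $D_xu(F)>0$ for
some finite $F\subseteq A$. The finite open sets then form a countable base, and
the order is $\infty$.\medskip

We can now collect the results.\medskip

\textbf{Theorem 3.} \emph{The orders of complementary CFs on a given set are
exactly the following.}

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
the set is & continuous CFs & all CFs\\ \hline
finite & $\infty$ & $\infty$\\
countably infinite & $1,\ \infty$ & $1,2,3,\dots,\omega,\infty$\\
uncountable & $1,\ \omega,\ \infty$ & $1,2,3,\dots,\omega,\infty$\\ \hline
\end{tabular}
\end{center}

Proof. Example 1 and Theorem 1 exclude all other values. The listed values are
attained in Examples 1, 3, 4, 5 and in Theorem 2. To move an example $g$ from a
set $S$ to a larger set, use the CF $A\mapsto g(A\cap S)$. This preserves
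continuity. It also preserves the order, since generators can be extended by the
same rule, and can be restricted to $2^S$. $\Box$\medskip

Proposition 1 also has a consequence for finite sets. There the order of a
generator can always be raised, but even one step may change the utility almost
completely. Call a set-function on $Z$ \emph{normalized} if it equals 0 at
$\emptyset$ and 1 at $Z$.\medskip

\textbf{Proposition 2.} \emph{Let $k\ge2$ and $0<\varepsilon<1$. There are a
finite set $Z$ and a normalized $k$-monotone function $u_Z$ on it with the
following property. For every normalized $(k+1)$-monotone function $v$ generating
the same CF, some $A\subseteq Z$ has $u_Z(A)>1-\varepsilon$ and
$v(A)<\varepsilon$.}\medskip

Proof. Let finite sets $Z_n\ni o$ increase to $X$. The function
$u_n(A)=w(Z_n\setminus A)$ on $Z_n$ is normalized and $k$-monotone. Suppose that
no $u_n$ has the property. Then there are normalized $(k+1)$-monotone functions
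$v_n$, each generating the same CF as $u_n$, such that $u_n(A)>1-\varepsilon$
implies $v_n(A)\ge\varepsilon$. Pass to a subsequence along which
$w'(F)=\lim v_n(Z_n\setminus F)$ exists for every finite $F$. The function $w'$
is $(k+1)$-admissible. Let $v$ be the $(k+1)$-monotone function which Lemma 4
associates with it.

Two monotone generators of one CF have the same ties between nested sets. Hence
$w'(\{o\})=0$, and $w(F\cup G)=w(F)$ implies $w'(F\cup G)=w'(F)$. The first fact
gives $v(\emptyset)=0$. The second, together with (\ref{tie}), gives
$v(\langle F\rangle)=w'(F)=v(X\setminus F)$. So $v$ satisfies the hypothesis of
Proposition 1. But if $u(K)>1-\varepsilon$, then every finite $F$ disjoint from
$K$ has $w(F)>1-\varepsilon$, and therefore $w'(F)\ge\varepsilon$. Thus
$v(K)\ge\varepsilon$, contrary to Proposition 1. $\Box$

\section{Passage to lattices}

A real function on a lattice is called $k$-supermodular if it satisfies
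(\ref{ie}), with joins and meets in place of unions and intersections. By
\cite{CVZ}, every strictly increasing complete preorder on a finite lattice is
represented by a function which is $k$-supermodular for all $k$. On an infinite
lattice, the lattice alone may stop the hierarchy at any prescribed step.\medskip

\textbf{Theorem 4.} \emph{For every $k\ge2$ there is a complete lattice $L$ which
carries a strictly increasing $k$-supermodular function, but no strictly
increasing $(k+1)$-supermodular function.}\medskip

Proof. Let $L$ be the lattice of open sets of $f$. Joins in $L$ are unions, and
the meet of a family $(U_i)$ is $f(\bigcap U_i)$. Since $u\circ f=u$, the
restriction of $u$ to $L$ is $k$-supermodular. It is strictly increasing by
Lemma 1.

Suppose that $g$ is strictly increasing and $(k+1)$-supermodular on $L$. By
Lemma 1, the set-function $v=g\circ f$ generates $f$. For any menus
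$A_1,\dots,A_m$ we have
$$
f\Big(\bigcap_{i\in I}A_i\Big)=\bigwedge_{i\in I}f(A_i),\qquad
f\Big(\bigcup_iA_i\Big)\supseteq\bigvee_if(A_i).
$$
So $v$ satisfies (\ref{ie}) for $2\le m\le k+1$. This contradicts Theorem 2.
$\Box$\medskip

In particular, the strictly increasing preference which $u$ defines on $L$ has a
$k$-supermodular representation and no $(k+1)$-supermodular one.

\end{document}
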